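# Where Exposure-Aware Cascading Bandits Settle: Lock-In and a Sharp Threshold for Position Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The exposure-aware cascading bandit of Mansoury, Mobasher and van Hoof pays $F_k$ for a click at position $k$, with larger payments lower in the list. Its estimates therefore carry a bias that depends on its own rankings and does not vanish with more data. We ask which items it ends up recommending. For orthonormal features and lists of length two, we prove that its regret is sublinear on every instance if and only if $F_2\le 2F_1$. In that range, logarithmic exploration gives regret $n^{o(1)}$ whenever the optimal set is unique, even when the bias far exceeds the gaps. For longer lists, we prove sublinear regret for concave weights when the best items have similar attraction, and approximate optimality when clicks are rare. The mechanism behind these guarantees also drives equality of binary exposure to its smallest possible value. With shared features, three items in two dimensions can already force linear regret.

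## 1 Introduction

Recommender systems that learn from clicks tend to concentrate exposure on a few items [15]. Mansoury, Mobasher and van Hoof [10, 11] proposed a remedy that changes only the reward of a cascading bandit: a click counts for more when it occurs further down the list.

**Problem definition.** Under this reward, an item's estimate tracks its attraction multiplied by the average weight of the positions where it was examined. Those positions were themselves chosen from the estimates. A mediocre item at the bottom can outscore an excellent item at the top, so one might expect the catalog to rotate forever. We ask whether it does, and if not, which set survives.

**Research gap.** Regret analyses of cascading bandits [4, 7, 13, 16] use unbiased click observations. Theorem 1 of [11] states an $\tilde O(dK\sqrt n)$ bound for the exposure-aware reward. However, its proof borrows a confidence bound from [16] that does not cover weighted clicks.

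General guarantees under misspecification contain a term linear in $n$ [6, 8]. Sublinear guarantees are known when the error is small relative to the gaps [9], or when every sampling distribution preserves the best action [3]. The direct analogue here is $w_KF_1>w_{K+1}F_K$, where $w_i$ is the $i$-th largest attraction probability. For linear weights, this asks for a gap of a factor $K$. When the bias grows with an arm's share of past plays, UCB can have linear regret [5]. Walks with rank-dependent steps are studied in [1] under reinforcement of the leaders, whereas the present reward favors the followers.

**Contributions and findings.** We prove regret bounds without valid confidence intervals for the attraction probabilities. The index of the best undisplayed item never increases. We show that it also cannot pass a level that a suitable set of $K$ items is able to sustain, because on the way down that set gets many chances to take over the list permanently.

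The algorithm thus selects a set by the score its weakest member can maintain. For $K=2$, this agrees with maximizing clicks on all instances exactly when the weights are concave.

Two ingredients have precedents. The monotone level resembles Weber's prevailing charge [14]. Our stability condition resembles the partial-sum condition for diffusions with rank-dependent drifts [12].

## 2 Background

### 2.1 Cascading bandit with exposure-aware reward

There are $m>K\ge2$ items, with attraction probabilities $1>w_1\ge\dots\ge w_m>0$. Put $q_i=1-w_i$. In each round the user scans a list $\mathcal L$ of $K$ items and clicks the first attractive one, if any. Attractions are independent across items and rounds. Items below the click are not examined.

The click probability $1-\prod_{i\in\mathcal L}q_i$ depends only on the displayed set. The regret $R(n)$ is the expected number of clicks lost against an optimal set in $n$ rounds. If $H(n)$ counts the rounds with a suboptimal set, then $R(n)$ is within constant factors of $\mathbb EH(n)$.

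We study Algorithm 1 of [11] with penalty $\gamma=0$, the value used in its main comparison. Start from $\mathbf M=\lambda I$ and $\mathbf B=0$. Rank the items by

$$U_i=x_i^\top\mathbf M^{-1}\mathbf B+\alpha\|x_i\|_{\mathbf M^{-1}},$$

break ties by label, and display the top $K$. Each examined item adds $x_ix_i^\top$ to $\mathbf M$, and a click at position $k$ adds $F_kx_i$ to $\mathbf B$. The parameter $\sigma$ of [11] is absorbed into $\lambda$ and $\alpha$.

Except in Theorem 3, the features are orthonormal. Then

$$U_i=B_i/N_i+\alpha/\sqrt{N_i},$$

where $B_i$ is the total reward of item $i$, and $N_i$ is $\lambda$ plus its number of examinations.

We assume $0<F_1\le\dots\le F_K$ and $F_1<F_K$. Rescaling $\alpha$, we take $F_1=1$. The weights are *concave* if, with $F_0=0$, the increments $F_k-F_{k-1}$ are nonincreasing. The logarithmic and linear weights of [11] are concave. For $K=2$, concavity means $F_2\le2F_1$.

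The value of $\alpha$ is fixed during a run but may depend on the horizon. We call $\alpha=\alpha_n$ *admissible* if $\alpha_n\to\infty$ and $\alpha_n=o(\sqrt n)$.

### 2.2 Measuring exposure fairness

An exposure vector $E$ is scored by one minus its Gini index, that is, $1-\sum_{i,j}|E_i-E_j|/(2m\sum_iE_i)$. The metric Equality$^{(B)}$ of [11] takes $E_i$ to be the number of lists containing $i$. Its minimum over all policies is $K/m$. The other three metrics of [11] weight exposure by position, divide it by a positive merit, or do both. Any vector supported on $K$ items scores at most $K/m$.

## 3 Long-Run Behavior of Exposure-Aware Cascading Bandits

We say that an instance has *rate $\delta$* if there is a constant $C$ such that, for all $n,\alpha\ge1$,

$$R(n)\le C\alpha^2n^{\delta}+Cne^{-\alpha^2/C}.$$

**Theorem 1.** *Let $K=2$ and let $\alpha_n$ be admissible.*

*(a) If $F_2\le2F_1$, then $R(n)=o(n)$ on every instance. If also $w_2>w_3$, the instance has rate $\delta$ for every $\delta>0$.*

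*(b) If $F_2>2F_1$, there is an instance with three items, not depending on $\alpha_n$, on which $R(n)=\Omega(n)$.*

In particular, $\alpha=\log n$ gives $R(n)=n^{o(1)}$ in case (a) when $w_2>w_3$. The linear weights of [11] lie exactly on the threshold.

**Theorem 2.** *Let $K\ge2$.*

*(a) Suppose that $F$ is concave and $w_1=\dots=w_K>w_{K+1}$. For each $\delta>0$, all instances in some neighborhood of $w$ have rate $\delta$.*

*(b) Fix $F$ and $u_1\ge\dots\ge u_m>0$ with $u_K>u_{K+1}$. There is a constant $C$ such that, for $w=\zeta u$ with $\zeta$ small enough and any admissible $\alpha_n$, we have $\limsup_n\mathbb EH(n)/n\le C\zeta$.*

**Consequences for exposure.** If the optimal set is unique and $R(n)=o(n)$, all other items receive a vanishing share of exposure. Hence Equality$^{(B)}$ tends in probability to its minimum $K/m$, and the other three metrics are asymptotically at most $K/m$. The lasting effect of the reward is to redistribute positions among the winners. Equation (6) gives the resulting shares for $K=2$.

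The assumption on the features cannot be dropped.

**Theorem 3.** *For $K=2$ and any $F_2>F_1$, there is a linear instance with three items in dimension two on which $R(n)=\Omega(n)$ whenever $\alpha_n=o(\sqrt n)$. The features and the preference vector can be taken in the unit ball.*

This covers the weights $F_k=0.05k$ of [11] with $\gamma=0$. So the regret bound stated there does not hold in general.

## 4 Analysis of the Cutoff

Round $t\ge0$ displays $\mathcal L_t$ and leads from time $t$ to time $t+1$. Positive constants $c,C$ may depend on the instance and on parameters fixed earlier, but never on $\alpha$, $t$ or $n$. Every possible outcome of a round has probability at least $p=\min_i\min(w_i,q_i)^K$. Martingale tail bounds come from the Azuma–Hoeffding inequality [2].

An examined item with reward $r$ moves by

$$\Delta U_i=\frac{r-U_i+b_i}{N_i+1},\qquad 0<b_i:=\alpha\big(\sqrt{N_i+1}-\sqrt{N_i}\big)\le\frac{\alpha}{2\sqrt{N_i}}\le\frac{U_i}2. \tag{1}$$

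Equivalently, for a fixed level $u$, the quantity $N_i(U_i-u)$ changes by $r-u+b_i$. The *cutoff* $z_t$ is the $(K+1)$-th largest index at time $t$.

**Lemma 1.** *(a) The cutoff never increases. An undisplayed item has the smallest index it has had so far.*

*(b) If $0<u\le z_t$, then at times $t$ and $t+1$ every item satisfies $N_i(U_i-u)\ge-u$ and $U_i\ge u-u^3/\alpha^2$.*

*Proof.* (a) The $m-K$ undisplayed indices are at most $z_t$ and do not move. An index can change only from a value at or above the cutoff of that moment, and that cutoff is at least the present one.

(b) Initially, and just before each examination up to round $t$, we have $U_i\ge u$. One examination lowers $N_i(U_i-u)$ by at most $u$. Finally, $U_i<u$ implies $N_i>\alpha^2/u^2$. ∎

For an item $i$ at position $k$ of $\mathcal L$, let $e_i(\mathcal L)$ be the product of $q_j$ over the items above it, and define

$$g_i(\mathcal L,s)=e_i(\mathcal L)(w_iF_k-s).$$

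Set $e_i=g_i=0$ for undisplayed items. At time $t$,

$$N_i(U_i-s)=\alpha\sqrt{N_i}-s\lambda+\sum_{t'<t}g_i(\mathcal L_{t'},s)+Z_i(t), \tag{2}$$

where $Z_i$ is a mean-zero martingale with bounded increments.

We use two conditions.

- A set $A$ of $K$ items is *stable at $s$* if there are weights $v_i>0$ such that $\sum_{i\in D}v_ig_i(\mathcal L,s)>0$ for every ordering $\mathcal L$ of $A$ and every nonempty suffix $D$ of $\mathcal L$.
- A nonempty family $\mathcal A$ of $K$-sets is *separated at $s$* if there is a vector $y\ge0$ such that $y\cdot g(\mathcal L,s)<0$ for every list whose set is outside $\mathcal A$.

**Theorem 4.** *Let $\mathcal A$ be separated at $s>0$, with all its members stable at $s$. Assume one of the following:*

*(I) $s<1$;*

*(II) $K=2$, $m=3$, $2s<F_2$ and $\mathcal A=\{\{1,3\},\{2,3\}\}$.*

*Then, with probability at least $1-Ce^{-\alpha^2/C}$, we have $z_t\ge s$ for all $t$.*

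To apply this theorem, take an admissible $\alpha_n$. Let $\mu$ be any limit point of the expected empirical distribution of the first $n$ lists. Take expectations in (2), and use Lemma 1(b) together with the bound $U_i\ge0$ on the exceptional event. This gives

$$\mathbb E_{\mathcal L\sim\mu}\,g_i(\mathcal L,s)\ge0\quad\text{for every item }i. \tag{3}$$

### 4.1 Three local estimates

We may assume that $\alpha$ exceeds any fixed constant. Choose $\varepsilon>0$ so that stability, and the inequality in (I) or (II), also hold at $s+3\varepsilon$. Fix a constant $a\in(0,1)$.

A set $A\in\mathcal A$ is *ready* at time $t$ if $N_i\ge at$ for all $i\in A$. A time $t$ is *regular* if $t\ge a\alpha^2$, $z_t\in[s,s+\varepsilon]$, and some set is ready. The *height* of item $i$ is $t(U_i-z_t)$, and its *margin* is $N_i(U_i-z_t)$. All counts are at most $2t$ once $t\ge a\alpha^2$.

The first estimate says that a stable group with a head start tends to keep it.

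**Lemma 2.** *There are constants $L,c$ with the following property. Let $t_1\ge a\alpha^2$ and $u\le s+2\varepsilon$. Suppose that $D\subseteq A\in\mathcal A$ is a suffix of the list at time $t_1$, and that its items satisfy $N_i\ge at_1/4$ and $U_i\ge u+L/t_1$.*

*Stop at the first time $t_1+\ell$ when $D$ is no longer a suffix or some index in $D$ is at most $u$. Call the latter event a failure. Then $\mathbb E[e^{c\ell};\text{failure}]\le1/2$.*

*Proof.* Let $v$ be the stability weights of $A$, and put

$$\Psi_t=\sum_{i\in D}v_i\frac{N_i}{t}e^{-\kappa t(U_i-u)}.$$

Before stopping, $\Psi_t\le C_*:=2\sum_iv_i$. Each displayed item is examined with probability at least $p$. So, with $a'=\min(a/8,p/2)$, the probability of reaching time $t$ with some $N_i<a't$, $i\in D$, is at most $Ce^{-ct}$.

Consider a time before stopping at which all these counts are at least $a't$. The indices in $D$ are then bounded. Put $\phi_i=e^{-\kappa(t+1)(U_i-u)}$ and $\tilde\Psi=\sum_Dv_iN_i\phi_i/(t+1)\le\Psi_t$. Using (1), dropping $b_i>0$ and expanding the exponential, we get

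$$\mathbb E_t\Psi_{t+1}\le\tilde\Psi-\kappa\sum_{i\in D}v_i\phi_i\,g_i(\mathcal L_t,U_i)+C(\kappa^2+1/t)\phi_{\max}.$$

Either $g_i(\mathcal L_t,U_i)\ge g_i(\mathcal L_t,s+3\varepsilon)$ or $\phi_i\le e^{-\kappa\varepsilon t}$. The items above $D$ multiply every $g_i$, $i\in D$, by the same positive factor. Hence all suffix sums within $D$ at level $s+3\varepsilon$ are at least $c$.

The $\phi_i$ are nondecreasing down the list, so summation by parts gives $\sum_Dv_i\phi_ig_i(\mathcal L_t,s+3\varepsilon)\ge c\phi_{\max}$. Also $\phi_{\max}\ge\tilde\Psi/C_*$. For a small constant $\kappa$, we obtain

$$\mathbb E_t\Psi_{t+1}\le(1-c)\Psi_t+Ce^{-ct}.$$

The same recursion holds for the expectation of $\min(\Psi_t,C_*)$, set to zero after the stopping time, because small counts add only $Ce^{-ct}$. At a failure, either a count is small or $\Psi_t\ge a'\min_iv_i$. Therefore

$$\mathbb P(\text{failure},\ \ell=l)\le C(e^{-\kappa L}+e^{-ct_1})e^{-cl}.$$

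Take $L$ large and sum over $l$, with a smaller $c$ in the exponent of the statement. ∎

The second estimate says that a head start can be obtained in a bounded number of rounds.

**Lemma 3.** *For all $M,h>0$ there is $Q$ such that the following holds for every sufficiently large $M'$. Suppose that at a regular time $t$ no margin lies in $(M,M']$, and that the set $S$ of items with margin above $M'$ has $|S|<K$.*

*Then some sequence of at most $Q$ outcomes leads to a list consisting of $S$ followed by a set $D\subseteq A\in\mathcal A$. The items of $D$ have $N_i\ge at/3$ and exceed the new cutoff by at least $h/t$.*

*Proof.* Measure heights and margins using the initial $t$ and $z_t$. An item outside $S$ satisfies $\alpha\sqrt{N_i}\le M+N_iz_t$. So it has $N_i\ge c\alpha^2$, and $U_i=z_t+O(\alpha^{-2})$ throughout any bounded number of rounds. Items of $S$ keep height at least $(M'-CQ)/2$ for $Q$ rounds.

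*Case (I), or case (II) with $|S|=1$.* Take a ready set $A$ and choose $D\subseteq A\setminus S$ of size $K-|S|$. Its initial heights lie in $[-C,M/a]$. At bounded height, an item of $D$ moves by at most a constant $h_0$ per round, and a click raises it by at least $c$. In case (II), this is because the click is at position 2.

Define a procedure $P(l,h')$ recursively, with $P(0,\cdot)$ empty. While the $l$-th highest item of $D$ has height at most $h'$, do the following:

1. Run $P(l-1,h'+h_0)$.
2. Play one round. That item is clicked if it is displayed, and nothing is clicked otherwise.

By induction, $P(l,h')$ examines no item of $D$ outside the top $l$. It lowers items of $D$ only to heights above $h'$, and it leaves the top $l$ above $h'$. Each call makes a bounded number of clicks in its own step 2.

In a round without a click, some item outside $S\cup D$ is displayed and ranks above an item of $D$. Its margin is thus at least $-C$, and it falls by at least $s/3$. Such items start with margin at most $M$ and are never clicked. So the total number of rounds without a click is bounded.

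Hence $P(|D|,h)$ ends in a bounded number of rounds. All items of $S\cup D$ are then above the cutoff, and $S$ is on top if $M'$ is large.

*Case (II) with $S=\emptyset$.* Let $d_k=(U_k-b_k)/(N_k+1)$ be the initial size of a non-click step of item $k$. Over a bounded number of rounds, this size changes by a factor $1+o(1)$ as $\alpha\to\infty$. Since $F_2>2(s+3\varepsilon)$, a click at position 2 raises $U_k$ by at least $\nu d_k$, for a constant $\nu>1$.

Write $\{1,2\}=\{i,j\}$ with $d_i\le d_j$. By (1), $N_i\ge N_j/3$. Readiness then gives $N_i,N_3\ge at/3$, so $d_i$ and $d_3$ are of order $1/t$.

Choose outcomes as follows: never click position 1, and click position 2 unless it holds $j$. The index $U_j$ never increases, and after a bounded number of rounds it is at most $z_t$. From then on, $U_i,U_3\ge U_j-C/t$, because $i$ and $3$ are lowered only from the top position.

Fix $\beta\in(1/\nu,1)$ and consider

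$$\Phi=\frac{U_i-U_j}{d_i}+\beta\,\frac{U_3-z_t}{d_3},$$

which is at least $-C$ at that moment. Up to $o(1)$, its increments have the following lower bounds.

| List | $(i,3)$ | $(3,i)$ | $(3,j)$ | $(j,i)$ or $(j,3)$ | $(i,j)$ |
|---|---|---|---|---|---|
| Increment | $\beta\nu-1$ | $\nu-\beta$ | $1-\beta$ | $1$ | $0$ |

The list $(i,j)$ occurs only a bounded number of times in a row, since $U_j-U_3\le C/t$ and $d_j\ge c/t$. So $\Phi$ exceeds any given constant in bounded time. One of $i,3$ then exceeds $U_j$ by as large a multiple of $1/t$ as we wish.

If the other is not yet $h/t$ above the cutoff, continue. The leader stays on top while $j$ falls below the other item and that item is clicked up to the required height. The length of this last stage is bounded independently of the lead. Take $D=\{i,3\}$. ∎

Put $M_0=2L+s+\varepsilon$. A regular time is *critical* if some displayed item has margin at most $M_0$. At a noncritical regular time, all displayed items have height at least $L$ and remain above the cutoff after the round. In particular, the cutoff does not move.

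**Lemma 4.** *Let $\mathcal T$ be a random set of regular times, with membership of $t$ determined at time $t$. Write $\mathcal T_t=\mathcal T\cap[0,t)$, and let $P_t$ be its number of maximal intervals. For every $\eta>0$ there is $C_\eta$ such that, for each $x\ge1$, with probability at least $1-C_\eta e^{-x/C_\eta}$,*

$$\#\{\text{critical times in }\mathcal T_t\}\le\eta|\mathcal T_t|+C_\eta P_t+x\quad\text{for all }t.$$

*If $\mathcal A=\{A\}$ and $A$ is never displayed during $\mathcal T$, positivity of the proper suffix sums suffices in place of stability.*

*Proof.* We choose $M_0<M_1<\dots<M_K$ successively. At a critical time, at most $K-1$ margins exceed $M_0$. So some interval $(M_j,M_{j+1}]$ contains no margin. Call the least such $j$ the type of that time.

Let $Q_j$ come from Lemma 3 with $M=M_j$ and $h=L+3M_0/a$. Start an *attempt* at each time of type $j$ in $\mathcal T$ when no attempt of that type is in progress. The attempt follows the sequence of Lemma 3 and then waits for $\ell_j$ rounds. It fails if an outcome deviates from the sequence, or if a critical time occurs during the wait. It succeeds on completing the wait or on leaving $\mathcal T$.

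Apply Lemma 2 at the end of the sequence, with $u$ equal to the new cutoff plus $3M_0/(at)$. Indices in $D$ that exceed $u$ have margin above $M_0$. If $M_{j+1}$ is large in terms of $\ell_j$, then $S$ stays above $D$ and keeps margins above $M_0$ throughout the wait. So each attempt succeeds with conditional probability at least $p^{Q_j}/2$.

Except with probability $Ce^{-k_0/C}$, the first $k$ attempts therefore include at least $kp^{Q_j}/4$ successes, for all $k\ge k_0$. On the other hand, at most $|\mathcal T_t|/\ell_j+P_t+1$ of the attempts started before $t$ can succeed. Each attempt accounts for at most $Q_j+1$ times of type $j$.

Choose $\ell_j\ge4K(Q_j+1)p^{-Q_j}/\eta$, and then choose $M_{j+1}$. Take $k_0$ proportional to $x$ and sum over the types.

In the setting of the last assertion, a sequence with $S=\emptyset$ ends with $A$ displayed, so it leaves $\mathcal T$. Lemma 2 is then needed only for $|D|<K$, where its proof uses only proper suffixes. ∎

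### 4.2 Proof of Theorem 4

Let $T$ be the first time with $z_t\le s+\varepsilon$, and let $\tau$ be the first time with $z_t<s$. Suppose that $\tau<\infty$. By Lemma 1(b), $z_T\ge s+\varepsilon-C/\alpha^2$. Some bonus is at most $s+\varepsilon$ at time $T$, so $T\ge t_0:=\lceil c\alpha^2\rceil$.

We discard events of probability at most $Ce^{-\alpha^2/C}$ as we go. First, assume that each $Z_i(t)$, and the deviation of each examination count from $\sum_{t'<t}e_i(\mathcal L_{t'})$, is at most $\eta_0t$ in absolute value for all $t\ge t_0$. Here $\eta_0$ is a small constant.

*Step 1: some set is ready.* For $t_0\le t<\tau$, equation (2) and Lemma 1(b) give

$$\sum_{t'<t}y\cdot g(\mathcal L_{t'},s)\ge-C(\alpha\sqrt t+\eta_0t).$$

By separation, there are $c_0,C_0>0$, independent of small $\eta_0$, such that

$$\text{at least }c_0t\text{ of the first }t\text{ rounds display a member of }\mathcal A,\quad\text{if }C_0\alpha^2\le t<\tau. \tag{4}$$

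Some item is on top in at least $t_0/m$ of the first $t_0$ rounds. In the last of these rounds, its index is bounded, and hence so is every index. Thus all counts at time $t_0$ are at least $c\alpha^2$.

Use this fact if $T<C_0\alpha^2$, and use (4) otherwise. In both cases, some $A_0\in\mathcal A$ has all its counts at least $c_1T$ at time $T$, where we may take $c_1\le p/2$.

Fix an integer $\Lambda$ with $\Lambda t_0\ge C_0\alpha^2$ and $c_0\Lambda>3+|\mathcal A|$. Take a constant $a\le\min(c_1/\Lambda,\,t_0/\alpha^2)$, and take $\eta_0\le p/(2\Lambda)$. Let $\mathcal T$ be the set of regular times in $[T,\min(\tau,\Lambda T))$.

On our event, $\mathcal T$ is this whole interval and $A_0$ is ready throughout it. Moreover, a member of $\mathcal A$ that has been displayed $T$ times is ready for the rest of $\mathcal T$.

*Step 2: two counts.* Fix a small $\eta\in(0,1)$. By Lemma 4, we may assume that $\mathcal T$ contains at most $\eta T$ critical times.

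Call $t\in\mathcal T$ *good* if the displayed set is ready and all its heights are at least $L$. Start a *trial* at each good time when no trial is running. End it when one of its items falls to or below the cutoff at its start. The displayed set and the cutoff stay fixed until then. Since $\tau<\infty$, every trial ends.

By Lemma 2, the probability that $k$ trials end is at most $2^{-k}$. The probability that the ended trials have total length above $t_0$ is at most $\sum_{k\ge1}2^{-k}e^{-ct_0}$. So we may assume that there are at most $\eta\alpha^2$ trials and at most $T$ good times.

*Step 3: the cutoff barely moves.* After a round $t\in\mathcal T$, every index in $A_0$ is at least $z_t-C_1/T$, by Lemma 1(b). If the cutoff falls by more than $(C_1+L)/T$ in that round, then either $\mathcal T$ ends or a new trial starts at $t+1$. There are at most $\eta\alpha^2+1$ such falls, each of size at most $C/\alpha^2$.

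All other falls occur at critical times and total at most $\eta(C_1+L)$. For small $\eta$, the cutoff therefore loses less than $\varepsilon/2$ during $\mathcal T$. Hence $\tau>\Lambda T$.

*Step 4: contradiction.* Consider the rounds before $\Lambda T$ that display a member of $\mathcal A$. At most $T$ precede time $T$, at most $T$ are critical, and at most $T$ are good. The rest display a set that is not ready, so there are at most $|\mathcal A|T$ of them. The total is less than $c_0\Lambda T$, contradicting (4). ∎

## 5 Analysis of Regret

We first turn Theorem 4 into a rate. Each return of a suboptimal item has a fixed chance of lowering its record minimum index. Theorem 4 leaves very little room for such decreases.

**Proposition 5.** *Let an instance $w^\circ$ have a unique optimal set $A$. Suppose that there are $s^*\in(0,1)$ and a strictly positive vector $y$ such that:*

- *for every ordering $\mathcal L$ of $A$, the sum $y\cdot g(\mathcal L,s^*)$ is zero and all its nonempty proper suffix sums are positive;*
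- *for every other list, $y\cdot g(\mathcal L,s^*)<0$.*

*Then, for each $\delta>0$, all instances in some neighborhood of $w^\circ$ have rate $\delta$.*

### 5.1 Proof of Proposition 5

Let $\xi>0$ be small and let $\|w-w^\circ\|\le\xi^2$. In this proof, $c$ and $C$ do not depend on $\xi$ or $w$, while $C_\xi$ may depend on both. We may assume $\alpha,\log n\ge C_\xi$, since otherwise the bound is trivial.

Theorem 4 applies to $\{A\}$ at $s=s^*-\xi$. Put $t_1=\lceil C_\xi\alpha^2\rceil$. Except with probability $C_\xi e^{-\alpha^2/C_\xi}$, for all $t\ge t_1$ we have $z_t\ge s$ and, by (2),

$$\sum_iy_iN_i(U_i-s)\le C\xi t-cH(t).$$

Each summand is at least $-C$, so $H(t)\le C\xi t$. Concentration of the counts and Lemma 1(b) then give, for $i\in A$,

$$N_i\ge pt/2,\qquad b_i\le\xi,\qquad |U_i-s^*|\le C\xi,\qquad s\le z_t\le s^*+C\xi. \tag{5}$$

Stop the process if (5) fails. Until then, all times from $t_1$ on are regular, with $a=p/2$ and $\varepsilon=C\xi$. The proper suffix sums remain positive at $s+3\varepsilon<1$.

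Let $\mathcal T$ be the set of times in $[t_1,n)$ when $A$ is not displayed. Call its maximal intervals *phases*. Define

$$u_t=\min_{i\in A}U_i,\qquad W=\sum_{i\in A}y_iN_i(U_i-u_t),\qquad W'=\sum_{j\notin A}y_jN_j(U_j-u_t).$$

Each of the following steps has an exceptional event of probability $O(1/n)$.

*Step 1: over any run of rounds displaying $A$, $W$ grows by at most $C\log n$.* For $i\in A$, put

$$\pi_i=\frac{y_iN_i}{\sum_{l\in A}y_lN_l},\qquad X_i=N_i(U_i-s^*),\qquad Y_i=\sum_{l\in A}y_lX_l-\frac{y_iX_i}{\pi_i}=\sum_{l\in A}y_lN_l(U_l-U_i).$$

Then $W=\max_iY_i$ and $\min_iY_i\le0$. By (5), $\pi_i\ge c$, $\Delta\pi_i=O(1/t)$ and $X_i=O(\xi t)$. So, when $A$ is displayed, $Y_i$ has bounded increments with conditional mean $-y_ig_i/\pi_i+O(\xi)$. Here $g$ is evaluated at $w^\circ$ and $s^*$.

Let $\phi_i=e^{\kappa Y_i}$ and $\tilde W=\kappa^{-1}\log\sum_i\pi_i\phi_i$. Then $|\tilde W-W|\le C/\kappa$, and Taylor expansion gives

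$$\mathbb E_t\Delta\tilde W\le-\frac{\sum_i\phi_iy_ig_i}{\sum_i\pi_i\phi_i}+C\Big(\xi+\kappa+\frac1{\kappa t}\Big).$$

The $\phi_i$ are nondecreasing down the list. By summation by parts, the numerator is at least $c(\phi_{\max}-\phi_{\min})$. When $W\ge1/\kappa$, we have $\phi_{\min}\le\phi_{\max}/e$. For a small constant $\kappa$, the drift is then at most $-c$.

A process with bounded increments and drift at most $-c$ gains $C\log n$ over a given interval with probability at most $n^{-3}$. A union bound over intervals proves the claim.

*Step 2: phases are short on average.* In any round, with rewards $r_i$,

$$\Delta(W+W')=\sum_{i\text{ examined}}y_i(r_i-u_t+b_i)+(u_t-u_{t+1})\sum_iy_iN_i(t+1).$$

The terms $b_j$ with $j\notin A$ total at most $C\alpha\sqrt{H(t)+\lambda}$ up to time $t$. The rest of the first sum is bounded, and its conditional mean is at most $-c$ during $\mathcal T$.

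The last term is bounded by (5). During $\mathcal T$ we have $u_t\le z_t$, so this term can be positive only at a critical time. Summing over $\mathcal T_t$ and applying Lemma 4 with small $\eta$, we get

$$\sum_{\mathcal T_t}\Delta(W+W')\le-c|\mathcal T_t|+C\alpha\sqrt{H(t)+\lambda}+C_\xi(P_t+\log n).$$

We now bound the same sum from below. By Lemma 1(b), $W'\ge-C$ during a phase and one round after it. At the start of a phase later than $t_1$, we have $W'\le C$, since $A$ was displayed one round earlier. At time $t_1$, both $W$ and $W'$ are at most $Ct_1$. Since $W\ge0$, Step 1 shows that the sum is at least $-Ct_1-C(P_t+1)\log n$.

Using $H(t)\le t_1+|\mathcal T_t|$ and $\log n\ge C_\xi$, we conclude that

$$H(t)\le C_\xi(\alpha^2+\log n)+CP_t\log n\qquad\text{for all }t\le n.$$

*Step 3: there are few phases.* Each phase after the first begins with the entry of some item $j\notin A$. By Lemma 1(a), its index is at its record minimum, and by (5) it is at most $s^*+C\xi$.

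With conditional probability at least $p$, the first round of the phase has no click. By (1), the record then falls by at least $c/(H(t)+\lambda+1)$. All indices stay above $s-C/\alpha^2$, so these falls total at most $C\xi$.

Let $k_0=\lceil C_\xi(\alpha^2+\log n)\rceil$. At the start of phase $k\ge k_0$, Step 2 gives $H\le Ck\log n$. With probability $1-O(1/n)$, in every completed block of phases $(2^lk_0,2^{l+1}k_0]$ at least a fraction $p/2$ begin without a click. Each such block lowers the records by at least $c/\log n$ in total.

Hence there are at most $C\xi\log n$ completed blocks, and $P_n\le2k_0n^{C\xi}$. Choose $\xi$ with $C\xi<\delta/2$. Step 2 then gives $H(n)\le C_\xi\alpha^2n^\delta$. Adding the contribution of the exceptional events proves the proposition. ∎

### 5.2 Proof of Theorem 1

Write $\rho=F_2$. For $w<s$, define

$$\psi_s(w)=\frac{(1-w)(\rho w-s)}{s-w}.$$

If $s>w_1$ and $y_i=f_iq_i/(s-w_i)$, then the list $(i,j)$ satisfies

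$$y\cdot g\big((i,j),s\big)=q_i\big(f_j\psi_s(w_j)-f_i\big).$$

**Part (a).** We will find $s^*<1$ and $y\ge0$ with two properties. First, every optimal set is stable at every $s<s^*$. Second, $y\cdot g(\mathcal L,s^*)\le0$ for all lists, with strict inequality for suboptimal ones.

The optimal sets are then separated at every $s$ slightly below $s^*$. Letting $s\uparrow s^*$ in (3) shows that $\mu$ is supported on optimal lists. Hence $R(n)=o(n)$.

*Case $w_1\ge\rho w_2$.* Take $s^*=\rho w_2$, $y_1=0$, and $y_i=1$ for $i\ge2$. For a displayed item $i\ge2$, we have $g_i(\mathcal L,s^*)\le0$, with equality only if $i$ is second and $w_i=w_2$. This gives the second property. Stability follows by making $v_1$ large.

If $w_2>w_3$, fix $s>\rho w_3$ slightly below $s^*$. For $j\ge3$, each examination changes $B_j-sN_j$ by a bounded amount with conditional mean at most $-c$. On the event of Theorem 4, $B_j-sN_j\ge-s-\alpha\sqrt{N_j}$. So $N_j\le C\alpha^2$ at all times, except with probability $Ce^{-\alpha^2/C}$. The rate follows from $\mathbb EH(n)\le p^{-1}\sum_{j\ge3}\mathbb EN_j$.

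*Case $w_1<\rho w_2$.* As $s$ runs through $(w_1,\rho w_2)$, the product $\psi_s(w_1)\psi_s(w_2)$ decreases from $\infty$ to $0$. Let $s^*$ be the point where it equals 1. Since $\rho\le2$, at $s=1$ we have $\psi_s(w)=\rho w-1<1$. It follows that $s^*<1$.

Therefore $\psi_{s^*}$ is strictly increasing where it is positive. Writing $h_i=\psi_{s^*}(w_i)$, we have $h_1h_2=1$ and $h_2\le1$, with equality only if $w_1=w_2$.

Set $f_1=h_2$, and set $f_i=1$ for the other items with $w_i=w_2$. For items with $w_i<w_2$, choose $f_i>1$ with $f_ih_i<h_2$. For $i,j\ge2$, the sign of $y\cdot g$ is the sign of:

- $f_jh_j-h_2\le0$, for the list $(1,j)$;
- $1-f_i\le0$, for the list $(i,1)$;
- $f_jh_j-f_i\le h_2-1\le0$, for the list $(i,j)$.

The value is zero exactly for optimal lists. Their proper suffix sums are positive because $\rho w_2>s^*$. This gives both properties, with $v=y$. If $w_2>w_3$, Proposition 5 gives the rate.

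*Position shares.* Suppose $w_2>w_3$. In the first case, (3) for item 2 forces $\mu(1,2)=1$. In the second case, (3) and $y\cdot g=0$ force $\mathbb E_\mu g_1(\mathcal L,s^*)=0$. That is,

$$\frac{\mu(1,2)}{\mu(2,1)}=\frac{q_2(\rho w_1-s^*)}{s^*-w_1}. \tag{6}$$

**Part (b).** Let $\rho>2$ and choose $w_3<1$ with $\rho w_3>2$. For $s>1$ close to 1, we have $2s<\rho$ and $\psi_s(w_3)>1$. Since $s>1$, $\psi_s(w)\to0$ as $w\to1$. So we can choose $w_1=w_2\in(w_3,1)$ with

$$1/\psi_s(w_3)<\psi_s(w_1)<1.$$

For example, when $\rho=4$ one can take $w=(0.95,0.95,0.7)$ and $s=1.1$.

Take $f_3=1$ and $f_1=f_2\in(1/\psi_s(w_1),\psi_s(w_3))$. The weights $v_i=f_iq_i/(s-w_i)$ show that $\{1,3\}$ and $\{2,3\}$ are stable at $s$. With $y=(1,1,0)$, both orderings of the optimal set $\{1,2\}$ satisfy

$$y\cdot g=(s-w_1)(\psi_s(w_1)-1)<0.$$

So case (II) of Theorem 4 applies. By (3), every limit point $\mu$ gives mass at least $c$ to suboptimal lists. Hence $R(n)=\Omega(n)$. ∎

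### 5.3 Proof of Theorem 2

**Part (a).** Write $w$ for the common top attraction and $q=1-w$. We check Proposition 5 with $y=(1,\dots,1)$ and

$$s^*=w\,\frac{\sum_kq^{k-1}F_k}{\sum_kq^{k-1}}.$$

Put $V_k=\sum_{l=k}^Kq^{l-k}(wF_l-s^*)$. Then $V_1=V_{K+1}=0$. Also $V_k>0$ for $2\le k\le K$, since $F$ is nondecreasing and not constant. This is the first hypothesis.

Let $G_k=F_k-V_{k+1}$ for $0\le k\le K$. Then $G_0=0$, $G_K=F_K$, and $G_{k-1}=s^*-(F_k-F_{k-1})+qG_k$. Therefore

$$q^kG_k=\sum_{l=k+1}^Kq^{l-1}\big(s^*-(F_l-F_{l-1})\big)+q^KF_K.$$

For $k=0$, these terms sum to zero and the last is positive. By concavity, all negative terms come first. So the first term is negative, which gives $s^*<1$. Moreover every proper tail is positive, which gives $G_k>0$ for $k\ge1$.

Now take any list, with attraction $\tilde w_k\le w$ at position $k$. Define $\tilde V_{K+1}=0$ and $\tilde V_k=\tilde w_kF_k-s^*+(1-\tilde w_k)\tilde V_{k+1}$. Then $y\cdot g=\tilde V_1$, and

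$$V_k-\tilde V_k=(w-\tilde w_k)G_k+(1-\tilde w_k)(V_{k+1}-\tilde V_{k+1}).$$

Backward induction gives $\tilde V_1<0$ for every suboptimal list. This is the second hypothesis.

**Part (b).** For item $i$ at position $k$ and bounded $\sigma$, we have $g_i(\mathcal L,\zeta\sigma)/\zeta=u_iF_k-\sigma+O(\zeta)$. Let

$$\sigma^*=\min_{1\le l\le K}\frac{\sum_{k=l}^KF_k}{\sum_{i=l}^K1/u_i},$$

and let $l$ attain the minimum. A suffix of an ordering of $A=\{1,\dots,K\}$ that starts at position $k$ has total $1/u_i$ at most $\sum_{i=k}^K1/u_i$. So the weights $v_i=1/u_i$ show that $A$ is stable at $s=\zeta(\sigma^*-C\zeta)$.

Take $y_i=1/u_i$ for $i\ge l$ and $y_i=0$ otherwise. A list contains $K-l+1+r$ items from $\{l,\dots,m\}$, for some $0\le r<l$. Up to $O(\zeta)$, the quantity $y\cdot g(\mathcal L,s)/\zeta$ is at most

$$\sum_{k=l-r}^KF_k-\sigma^*\sum_{i=l}^{K+r}\frac1{u_i}=\sum_{j=1}^r\Big(F_{l-j}-\frac{\sigma^*}{u_{K+j}}\Big).$$

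Each term on the right is negative, because $\sigma^*\ge F_lu_K>F_lu_{K+1}$. If $r=0$ and the list is suboptimal, it contains an item beyond $K$, and the bound improves by at least $\sigma^*(1/u_{K+1}-1/u_K)$.

Thus $y\cdot g/\zeta$ is at most $C\zeta$ on optimal lists and at most $-c$ on the others, with constants independent of $\zeta$. Theorem 4 applies, and (3) bounds the $\mu$-mass of suboptimal lists by $C\zeta$. ∎

### 5.4 Proof of Theorem 3

Write $\rho=F_2>1$ and choose $1/2<r<\min(1,\rho/2)$. Let

$$x_1=(1,0),\qquad x_2=(0,1),\qquad x_3=(-r,2),\qquad\theta^*=(0.2,0.1),$$

with $w_i=x_i^\top\theta^*$. Then $0<w_3<w_2<w_1$. Dividing the features by 3 and multiplying $\theta^*$ by 3 puts them in the unit ball and is equivalent to changing $\lambda$.

With probability tending to one, all counts and reward totals stay within $o(n)$ of their cumulative conditional means up to time $n$. On this event, suppose that $H(n)\le\delta^2n$ for a small constant $\delta$.

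For $t\ge\delta n$, items 1 and 2 have each been examined at least $ct$ times, and item 3 at most $\delta t$ times. So all bonuses are $o(1)$. The estimate $\hat\theta=\mathbf M^{-1}\mathbf B$ satisfies $\hat\theta_i=B_i/N_i+O(\delta)$ for $i=1,2$. In particular, $\hat\theta_1\ge0.1$.

Whenever $\{1,2\}$ is displayed at such a time, $U_3\le U_2$ gives

$$\hat\theta_2\le r\hat\theta_1+o(1). \tag{7}$$

Since $r<1$, item 1 is then on top. Thus all but $2\delta n$ rounds display the list $(1,2)$.

It follows that $\hat\theta=(0.2,0.1\rho)+O(\delta)+o(1)$ for $t\ge n/2$. Since $r<\rho/2$, this violates (7) when $\delta$ is small. So the optimal set is never displayed in the second half of the run, which contradicts $H(n)\le\delta^2n$. ∎

## 6 Conclusion and Future Work

With orthonormal features, the exposure-aware reward leads the algorithm to sets that can keep all their indices high. For two positions, concavity of the weights is exactly the condition under which this always maximizes clicks. When the algorithm settles on a unique optimal set, the reward changes how the winners share positions, but the other items receive a vanishing share of exposure.

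Three limitations remain. For $K\ge3$, we have not determined whether concavity suffices on every instance. We have not treated penalties $\gamma>0$ or decreasing weights, such as the exponential weights $0.9^{k-1}$ of [11]. Finally, our constants depend on the instance and may be very large. The results therefore do not contradict the finite-horizon gains reported in [11], which were measured with shared features.
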